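# Characterizing Dynamics Preserving Adversarial Winning Tickets

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi et al. (2022) look for sparse robust networks among the sub-networks whose outputs follow those of the dense network during adversarial training. We determine which sub-networks have this property. Consider deep sigmoid or softplus networks that learn features under SGD with weight decay. We prove that a ticket approximately follows the dense outputs if and only if the two initial networks are approximately fractionally isomorphic. This condition involves no data and is checked by a semidefinite program. The equivalence is uniform in the widths and masks. It holds for all bounded weights, with no genericity or separation assumption, and for Gaussian maximal update initialization under norm and moment bounds on the ticket. Consequently, a ticket that tracks the dense outputs around a single example also tracks the hidden neurons of every layer, on every dataset, and can be grafted onto the dense network throughout training.

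## 1 Introduction

Adversarial training (Madry et al., 2018) is expensive and favors large models. The *Lottery Ticket Hypothesis* (Frankle and Carbin, 2019) suggests training a sparse sub-network instead. Following Liu and Zenke (2020), Shi et al. (2022) choose this sub-network so that its outputs evolve like the dense outputs, and call it an *Adversarial Winning Ticket* (AWT). Their objective compares outputs and tangent kernels at initialization.

Their analysis needs the kernel to stay almost constant, and their error bound keeps a term that depends on the attack radius. It also gives no necessary condition. Yet their ablation study relies on one: it presumes that networks with equal dynamics can be grafted onto each other at every layer and epoch. This leaves a basic question open. *Which sub-networks preserve the training dynamics, and what must they share with the dense network?*

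Identifiability theorems do not answer it. They concern exact equality of finite networks, whereas a ticket is approximate and the dense network may be arbitrarily wide. Wide networks contain nearly identical neurons whose contributions can cancel, so similar functions can have unrelated hidden layers. We show that the response to training sees through all such cancellations, uniformly in the width.

Our contributions are as follows.

- We define a convex, data-free objective $\alpha$ at initialization. We prove that approximate preservation of output dynamics, smallness of $\alpha$, and approximate preservation of all hidden neurons are equivalent (Theorem 1). The main step derives the last two from the first.
- We bound the tracking error in terms of $\alpha$ when each network faces its own adversary. The bound allows feature learning and has no additive term in the attack radius (Theorem 2).
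- We show that an output error $\delta$ over $O(\log(1/\delta))$ steps forces the feature kernels of all layers to agree within $O(\delta^{c/\log\log(1/\delta)})$, at any width (Theorem 3).

Section 2 reviews earlier work and Section 3 states the theorems. Section 4 gives consequences and examples, and Section 5 lists the limitations. Proofs are in the Supplementary Materials.

## 2 Related Works

### 2.1 Adversarial Robust Learning

The evidence on robust tickets is mainly empirical. Ye et al. (2019) report that inherited initializations fail under adversarial training, while Cosentino et al. (2019) and Shi et al. (2022) find tickets that succeed. Grafting and stitching (Gu et al., 2020; Bansal et al., 2021) test whether two models have interchangeable layers.

### 2.2 Sparse Learning

Strong lottery ticket theorems (Malach et al., 2020) concern the function computed before training. Yang and Wang (2023) show that rescaled random pruning preserves the neural tangent kernel. The closest result on nonlinear dynamics is by Wang et al. (2025), who preserve training by matching moments of the neurons in a layer. Boldi et al. (2026) compress networks by merging neurons related by a fibration symmetry. These works give sufficient conditions. Our main result is a converse that applies to every ticket in its class, however it was found.

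### 2.3 Identifiability and Fractional Isomorphism

Exact identifiability from the function is known for tanh networks (Fefferman, 1994; Vlačić and Bölcskei, 2021) and for classes of ReLU and polynomial networks (Grillo and Montúfar, 2026; Kohn et al., 2026). The preprint arXiv:2612.21363 identifies ReLU networks of a given width, in general position, from the function and tangent kernel. Ziyin and Chuang (2025) prove alignment of representations in deep linear networks. These results do not give a width-uniform statement for all bounded nonlinear networks.

Two graphs are fractionally isomorphic exactly when their tree counts agree (Tinhofer, 1986; Dvořák, 2010). Grebík and Rocha (2022) extend this to graphons. Böker (2021) proves an approximate version for a distance proposed by Grohe, and our $\alpha$ is a layered version of that distance. Sparse masks and Gaussian weights have noncompact limits, which we handle with the quasicentral approximation argument of Arveson (1977).

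Our principal new step recovers all tree densities from scalar training responses. It uses the observation spaces of nonlinear control (Hermann and Krener, 1977), and commutators that compute on occupied registers, in the spirit of Ben-Or and Cleve (1992).

## 3 Dynamics Preserving Sub-Networks

We first describe training, then define the objective and state the characterization. A superscript $s$ marks the sparse network.

### 3.1 Dynamics of Adversarial Training

Fix the input dimension $d$ and depth $L$, and put $I_0=\{1,\dots,d\}$. A *network* $\mathcal N$ has finite layers $I_1,\dots,I_L$, positive probability vectors $\mu_l$ on $I_l$, and probability distributions $\pi_l$ on $I_l\times I_{l-1}$. The first marginal of $\pi_l$ is $\mu_l$. For $l\ge2$ its second marginal is $\mu_{l-1}$. The *mask* is the support of $(\pi_l)$.

The parameters $\theta$ are $W_l\in L^2(\pi_l)$, $b_l\in L^2(\mu_l)$ and $a\in L^2(\mu_L)$. Norms, adjoints and gradients refer to these spaces, and $\int u$ is the $\mu_l$-mean of a vector $u$ on layer $l$. Define

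$$
(A_lu)(j)=\sum_i\frac{\pi_l(j,i)}{\mu_l(j)}W_l(j,i)u(i),\qquad (P_lu)(j)=\sum_i\frac{\pi_l(j,i)}{\mu_l(j)}u(i).
$$

Thus $P_l1=1$, and $\int P_lu=\int u$ for $l\ge2$. The network computes

$$
h_0=x,\qquad z_l=b_l+A_lh_{l-1},\qquad h_l=\sigma(z_l),\qquad f_\theta(x)=\langle a,h_L\rangle .
$$

With $q_L=a\sigma'(z_L)$ and $q_l=\sigma'(z_l)A_{l+1}^*q_{l+1}$, its gradient is

$$
\nabla_af=h_L,\qquad \nabla_{b_l}f=q_l,\qquad \nabla_{W_l}f(j,i)=q_l(j)h_{l-1}(i).\tag{1}
$$

Every mask whose neurons all lie on input-output paths admits such distributions: use a random walk from the output to the inputs. Their choice does not restrict the function computed. It fixes the learning rates. At equal widths, uniform distributions on a biregular mask of density $p$ multiply the dense hidden-layer learning rate by $1/p$.

For a batch $\mathcal D_t$ with perturbed inputs $\tilde x$ in the $\ell_p$ balls $S_\varepsilon(x)$, a training step is

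$$
\theta_{t+1}=(1-\lambda_t)\theta_t-\eta_t\,\mathbb E_{(x,y)\in\mathcal D_t}\big[\ell'(f_t(\tilde x),y)\nabla f_t(\tilde x)\big],\qquad \eta_t,\lambda_t\in[0,1].\tag{2}
$$

In a *common run*, two networks receive the same schedule, labels and perturbed inputs. Each uses its own loss derivative.

**Assumption 1.** The activation $\sigma$ extends holomorphically to a strip around $\mathbb R$, where $\sigma'$ is bounded. It satisfies $\sigma(0)\sigma'(0)\ne0$ and solves no nontrivial homogeneous linear differential equation with constant coefficients. The loss is $C^2$, with $\ell'(0,y)$ and $\ell''$ uniformly bounded.

Solutions of such equations are entire of exponential type, so sigmoid and softplus qualify. So do tanh, GELU and SiLU after adding any nonzero constant. Logistic loss qualifies, as does squared loss with bounded labels.

Fix one example $(x_\star,y_\star)$ with $\ell'(0,y_\star)\neq0$, a radius $\varepsilon>0$ and a cap $\eta_\star\in(0,1)$. A *probe* is a common run on this example alone, with any perturbations in $S_\varepsilon(x_\star)$ and any $\eta_t,\lambda_t\in[0,\eta_\star]$. We measure preservation of dynamics by

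$$
\Delta_T=\sup\big\{|f_t(x)-f^s_t(x)|:\ \text{probes},\ t\le T,\ x\in S_\varepsilon(x_\star)\big\}.
$$

### 3.2 Characterizing Adversarial Winning Tickets

Call $a$, $b_l$, $A_1e_k$ and $P_1e_k$ the *attributes* of a network, where $e_k$ are the coordinate vectors of $\mathbb R^d$. Call $A_l,P_l,A_l^*,P_l^*$ for $2\le l\le L$ its *links*.

A coupling $\gamma_l$ of $\mu_l$ and $\mu_l^s$ is a soft matching of neurons. It defines

$$
(Q_lu)(j')=\sum_j\frac{\gamma_l(j,j')}{\mu_l^s(j')}u(j),\qquad \rho(u,u^s)^2=\sum_{j,j'}\gamma_l(j,j')\big(u(j)-u^s(j')\big)^2 .
$$

Our objective is

$$
\alpha=\min_{\gamma_1,\dots,\gamma_L}\ \sum_{\text{attributes }u}\rho(u,u^s)^2+\sum_{\text{links }K}\|QK-K^sQ\|_{\rm op},\tag{3}
$$

where each $Q$ acts on the appropriate layer. The first sum is linear in $\gamma$, and the second consists of spectral norms of linear functions of $\gamma$. Hence (3) is a semidefinite program of size polynomial in the widths.

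A *message* is an expression built from $1$ and the attributes by linear combinations, coordinatewise products and links. Its mean is a *tree density*. A *program* may also contain real parameters and apply $\sigma,\sigma',\sigma'',\dots$ coordinatewise.

A sequence of networks is *tame* if its links have bounded operator norms and each program has bounded norm along the sequence, uniformly on bounded sets of parameters. Informally, no fixed forward and backward computation blows up. A network is *$B$-bounded* if all its weights and biases lie in $[-B,B]$, where $B\ge 1$. Sequences of such networks are tame.

We treat two regimes for pairs $(\mathcal N_n,\mathcal N_n^s)$.

- **(I) Bounded weights.** All networks are $B$-bounded. Widths, masks and parameters are otherwise arbitrary. This is mean-field scaling (Nguyen and Pham, 2023), and the parameters may come from earlier training.
- **(II) Gaussian weights.** $\mathcal N_n$ is dense of width $n$, with uniform $\mu_l,\pi_l$ and zero biases. Its weights are independent, with $a(j)\sim N(0,1)$, $W_1(j,i)\sim N(0,d)$ and $W_l(j,i)\sim N(0,n)$ for $l\geq 2$. This is the maximal update parametrization (Yang and Hu, 2021). The sequence $\mathcal N_n^s$ is tame, has zero biases, and may depend arbitrarily on the Gaussian weights.

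**Theorem 1.** *Under Assumption 1, the following are equivalent as $n\to\infty$ in regime (I), and almost surely in regime (II).*

- **(a)** *$\Delta_T\to0$ for every $T$.*
- **(b)** *$\int u-\int u^s\to0$ for every message $u$.*
- **(c)** *$\alpha\to0$.*
- **(d)** *There are couplings, depending only on the initial networks, such that for all $T,N,R$,*
$$
\mathcal E_t(x):=|f_t(x)-f_t^s(x)|^2+\sum_{l=1}^L\rho\big(h_{l,t}(x),h^s_{l,t}(x)\big)^2\to0 .
$$
*The convergence is uniform over $t\le T$, $x\in[-R,R]^d$, and all common runs with batches of size at most $N$ and perturbed inputs in $[-R,R]^d$.*

*In particular, for every $\alpha_0>0$ there are $T$ and $\delta>0$, independent of widths and masks, such that $\Delta_T\le\delta$ implies $\alpha\le\alpha_0$ for all pairs of $B$-bounded networks.*

The proof of (a)$\Rightarrow$(b) uses weight decay to separate the Taylor components of the gradient at $\theta=0$. Since $\sigma(0)\ne0$, the lowest component is constant, and it lets us remove layers one at a time. Commutators of the remaining components then compute messages, using the biases as registers.

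### 3.3 Error Bounds

Below, constants may depend on $B,R,d,L,\sigma,\ell$, the horizon $H$ and the fixed probe data. They never depend on widths or masks.

**Theorem 2.** *Train two networks by (2) on the same batches and schedule, with $\eta_t\le\eta$ and $\sum_t\eta_t\le H$. Suppose both remain $B$-bounded and all attack balls lie in $[-R,R]^d$. Let each network be attacked separately, with every adversarial example within $\kappa$ of the largest loss in its ball. For couplings attaining (3),*

$$
\sup_{t,\ x\in[-R,R]^d}\mathcal E_t(x)\le C(\sqrt\alpha+\eta+\kappa).
$$

*For a common run, with any attack, the bound is $C\alpha$.*

The bound is uniform in $x$, so it also controls the difference between the robust margins of the two networks.

**Theorem 3.** *Let two networks be $B$-bounded and let $0<\delta<e^{-3}$. If $\Delta_T\le\delta$ for some $T\ge C\log(1/\delta)$, then for every layer $l$ and all $x,x'\in[-R,R]^d$,*

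$$
\big|\langle h_l(x),h_l(x')\rangle-\langle h^s_l(x),h^s_l(x')\rangle\big|\le C\,\delta^{\,c/\log\log(1/\delta)} .
$$

## 4 Consequences and Examples

### 4.1 Grafting and Transfer

Jensen's inequality gives $\|Q_l^*h_l^s-h_l\|\le\rho(h_l,h_l^s)$. After a fixed number of steps, the upper layers of the dense network have a bounded Lipschitz constant. So under (a), feeding $Q_l^*h^s_{l,t}(x)$ into those layers changes the dense output by $o(1)$. One linear map per layer works for every step and every dataset. This proves the premise of the grafting test of Shi et al. (2022) in our setting.

In regime (I), probe outputs are Lipschitz in the schedule and inputs, uniformly in the width. A finite set of output queries, of size independent of the width, therefore determines a network up to $\alpha\le\alpha_0$.

The probes can also be arbitrarily mild. In regime (I) with squared or logistic loss, the output difference after $T$ steps is holomorphic in the schedule and inputs, and uniformly bounded near any compact real box. By Montel's theorem and the identity theorem, convergence to zero on any nonempty open set, for each $T$, implies (a).

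### 4.2 Outputs and Kernels Are Not Enough

Take a dense network with uniform distributions whose last hidden layer has six neurons with identical incoming weights and biases. Give them output weights $1\pm1$, $1\pm5$ and $1\pm7$. Let the ticket keep the two neurons with weights $1\pm5$, each with mass $1/2$.

By (1), the function and tangent kernel depend on $a$ only through $\int a$ and $\int a^2$. These agree, so the target and kernel distances of Shi et al. vanish on every dataset. But $\int a^4$ differs. Theorem 1, applied to a constant sequence, shows that the dynamics differ.

### 4.3 Constraints on Masks

A uniform dense network has $P_1e_k=1/d$. Hence the first-layer neurons of a ticket that lack input $k$ have mass at most $d^2\alpha$. At fixed $d$, almost every surviving first-layer neuron must keep all its inputs.

Hidden layers can be very sparse. In regime (II), with $n$ divisible by $k$, keep $k$ equal diagonal blocks of each hidden matrix, with uniform $\pi_l^s$ and $W_l^s=W_l/\sqrt k$. The ticket consists of $k$ Gaussian networks of width $n/k$. By Lemma 4 it is tame and has the same limiting tree densities as the dense network. Thus it satisfies (a)–(d) at density $1/k$.

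### 4.4 The Condition on the Activation

Suppose $\sigma(0)=0$ and $L\geq 2$. A network with $a=b_L=W_L=0$ outputs zero in every run, whatever its lower layers are. So $\sigma(0)\neq0$ is necessary for a theorem that covers all bounded networks.

## 5 Conclusions

In the regimes studied here, a ticket follows the dense outputs exactly when it reproduces the dense neurons and their connections up to a soft matching. This can be tested at initialization without data.

The converse uses weight decay and the learning rate normalization of Section 3.1, and it does not cover ReLU. In regime (II), tameness of the ticket is a hypothesis. Theorem 3 gives a rate for feature kernels, but we have no explicit rate for $\alpha$. Finally, (3) evaluates a given mask. It does not find the sparsest one.

# Supplementary Materials

## A Proof of Theorem 1

We prove (a)$\Rightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(d). The implication (d)$\Rightarrow$(a) is immediate. For the last sentence of the theorem, a failure would give pairs with $\Delta_n\le1/n$ and $\alpha>\alpha_0$, contradicting (a)$\Rightarrow$(c).

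In both regimes, both sequences are tame and $\mathcal N_n$ has the following light-tail property.

> **(L)** For each message $u$ there are messages $g_1,\dots,g_r$ on the same layer and a polynomial $p$ such that $\|u-p(g_1,\dots,g_r)\|\to0$ and $\limsup_n\|g_i\|_{L^k}=O(k)$ as $k\to\infty$.

In regime (I), take $g_1=u$. For regime (II), see Lemma 4.

We will often use that, by (1), a gradient step changes $A_l$ by operators of the form $u\mapsto q_lP_l(h_{l-1}u)$. Therefore the vectors arising in finitely many steps are programs, with the step coefficients, decay factors and inputs as parameters. Derivatives of programs in their parameters are again programs.

### A.1 From Outputs to Taylor Coefficients

Let $f_x^{[k]}$ be the part of degree $k$ in the Taylor series of $\theta\mapsto f_\theta(x)$ at $0$, and put $X_{x,k}=\nabla f_x^{[k+1]}$. Vector fields act on functions by directional differentiation, and $[X,Y]=XY-YX$. A *word* of order $m=r+k_1+\dots+k_{r+1}$ is a function

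$$
F=X_{x_1,k_1}\cdots X_{x_r,k_r}f^{[k_{r+1}]}_{x_{r+1}},\qquad k_{r+1}\ge1,\quad x_i\in\mathbb R^d .
$$

It can be evaluated in every network. It is a polynomial of degree at most $m$ in the inputs.

**Lemma 1.** *For tame sequences satisfying (a), $F(\mathcal N_n)-F(\mathcal N_n^s)\to0$ for every word $F$. If two $B$-bounded networks have $\Delta_T\le\delta\le1$ with $T\ge C(m+\log(1/\delta))$, then*

$$
|F(\mathcal N)-F(\mathcal N^s)|\le(2m)^{Cm}\sqrt\delta
$$

*for all words of order $m$ with inputs in a fixed bounded set.*

*Proof.* We use an extrapolation bound. Suppose a polynomial of total degree $k$ in $M$ variables is bounded by $1$ on a cube of side $w\le1$ inside $[-R,R]^M$, where $R\ge1$. Then on the complex polydisc of radius $R$ it is bounded by

$$
2^M(CR/w)^k.\tag{A.1}
$$

Indeed, its expansion in products of Chebyshev polynomials of the cube has at most $2^{M+k}$ terms, with coefficients at most $2^k$. By Cauchy's estimate, (A.1) also bounds its monomial coefficients.

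First let all $x_i$ lie in $S_\varepsilon(x_\star)$. Define

$$
\vartheta_0=\theta,\qquad \vartheta_i=\vartheta_{i-1}+\beta_i\nabla f(x_i;\zeta_i\vartheta_{i-1}),\qquad \mathcal R(\zeta,\beta)=f(x_{r+1};\zeta_{r+1}\vartheta_r).
$$

Since $\nabla f(x;\zeta\vartheta)=\sum_k\zeta^kX_{x,k}(\vartheta)$, the Taylor coefficient of $\beta_1\cdots\beta_r\prod_i\zeta_i^{k_i}$ in $\mathcal R$ is $F(\theta)$.

Assume $\ell'(0,y_\star)<0$; otherwise reverse the signs of the $\beta_i$. Put $w=1/(2r+2)$, and let $\Gamma$ be the cube given by $\zeta_i\in[1-iw,1-(i-1)w]$ and $\beta_i\in[0,w]$. For small $\omega>0$, each $(\zeta,\beta)\in\omega\Gamma$ is realized in $\mathcal N$ by a probe of length $T=O(r+\log(1/\omega))$:

1. Steps with $\eta_t=0$ take $\theta$ to $\zeta_1\theta$.
2. One step at $x_i$, with $\lambda_t=0$ and $\eta_t=-\zeta_i\beta_i/\ell'(f_t(x_i),y_\star)$, takes $\zeta_i\vartheta_{i-1}$ to $\zeta_i\vartheta_i$.
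3. Further steps with $\eta_t=0$ take this to $\zeta_{i+1}\vartheta_i$.

The outputs in item 2 are $O(\omega)$. Hence the denominator stays away from zero, and $\eta_t\in[0,\eta_\star]$ when $\omega\le\omega_0$. On this probe, $\mathcal N^s$ follows the same recursion with $\beta_i$ replaced by $\beta_i(1+O(\Delta_T))$. Since $\mathcal R^s$ is Lipschitz in $\beta$, when $\Delta_T\le 1$ we get

$$
|\mathcal R-\mathcal R^s|\le C\Delta_T\quad\text{on }\omega\Gamma.
$$

For tame sequences, each derivative of $\mathcal R$ and $\mathcal R^s$ is bounded near zero, uniformly in $n$. Apply (A.1) to the Taylor polynomial of degree $2m$ of their difference, rescaled by $\omega$. This gives

$$
|F(\mathcal N_n)-F(\mathcal N_n^s)|\le C_F\,\omega^{-m}(\Delta_T+\omega^{2m+1}).
$$

Let $n\to\infty$ and then $\omega\to0$.

For $B$-bounded networks the constants can be tracked. There is $\omega_1>0$, independent of $r$, such that $\mathcal R$ is holomorphic and bounded by $C$ on $\{\max_i|\zeta_i|\le\omega_1,\ \sum_i|\beta_i|\le\omega_1\}$. To see this, note inductively that $\|\vartheta_i\|_\infty\le B+1$, so all preactivations lie in a small disc and all gradients are bounded in supremum norm.

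Thus $\omega_0$ and the $\ell_1$ Lipschitz constant in $\beta$ are independent of $r$, and the Taylor remainder on $\omega\Gamma$ is at most $C(\omega/\omega_1)^{2m+1}$. Take $\omega_0\le\omega_1/2$ and $\omega=\omega_0\delta^{1/(2m)}$. Then (A.1) gives the stated bound.

Finally, apply (A.1) in the variables $x_1,\dots,x_{r+1}$ to remove the restriction $x_i\in S_\varepsilon(x_\star)$. This costs a factor $C^m$. ∎

### A.2 Training Generates the Messages

Let $\mathcal O$ be the span of the words, and let $\mathfrak g$ be the Lie algebra generated by the $X_{x,k}$. Then $\mathfrak g\mathcal O\subset\mathcal O$. Every identity below holds in all networks with the same coefficients.

A message is *bias-free* if it contains no $b_l$, *forward* if it contains no adjoint link, and a *monomial* if it uses no linear combinations.

**Lemma 2.**

1. *If $u$ is bias-free or forward, then $\int u\in\mathcal O$. If it is also a monomial with $k$ symbols, then $\int u$ is a combination of words of order at most $Ck$. Their inputs lie in a fixed finite set, and their absolute coefficients sum to at most $C^k$.*
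2. *For every polynomial $\psi$, the space $\mathcal O$ is invariant under the substitutions $W_l(j,i)\mapsto W_l(j,i)+\psi(b_l(j))$.*

*Proof.* Write $\sigma_k=\sigma^{(k)}(0)$ and $\xi_l=A_l1$. Let $\mathsf B_l[u]$ be the field $\dot b_l=u$, and let $\mathsf W_l[u]$ be the field $\dot W_l(j,i)=u(j)$.

Let $\mathcal P$ be the space of power series in $\theta$ whose homogeneous parts of positive degree lie in $\mathcal O$ and have gradients in $\mathfrak g$. It contains every $f(x)$. If $V\in\mathfrak g$ is a constant field, then $V\mathcal P\subset\mathcal P$, because $\nabla(VG)=[V,\nabla G]$.

**Step 1: removing layers.** We show by downward induction that, for every $x$ and every power series $\psi$,

$$
\textstyle\int\psi(z_l(x))\in\mathcal P,\qquad \mathsf B_l[1],\ \mathsf W_l[1]\in\mathfrak g.\tag{A.2}
$$

Put $G_l(x)=\int\sigma(z_l(x))$. The gradient of $f_x^{[1]}=\sigma_0\int a$ is the constant field $\dot a=\sigma_0$. Applying it to $f(x)$ gives $G_L(x)\in\mathcal P$.

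Let $y_l$ be the linear part of $z_l(0)$, so $y_1=b_1$ and $y_l=b_l+\sigma_0\xi_l$ for $l\ge2$. Put $V_l=\nabla\int y_l$. Then $V_1=\mathsf B_1[1]$ and $V_l=\mathsf B_l[1]+\sigma_0\mathsf W_l[1]$ for $l\geq2$.

Suppose $G_l(x)\in\mathcal P$ for all $x$. The linear part of $G_l(0)$ is $\sigma_1\int y_l$, so $V_l\in\mathfrak g$. If $l\ge2$, then

$$
\textstyle V_lG_l(0)=\int\sigma'(z_l)(1+\sigma_0P_lh_{l-1})
$$

has linear part $\sigma_2(1+\sigma_0^2)\int y_l+\sigma_0\sigma_1^2\int y_{l-1}$. Hence $V_{l-1}\in\mathfrak g$. Next,

$$
\textstyle V_{l-1}G_l(0)=\int\sigma'(z_l)\,A_l\big[\sigma'(z_{l-1})\,V_{l-1}z_{l-1}\big].
$$

At $\theta=0$, the vector $V_{l-1}z_{l-1}$ is the constant $1$ or $1+\sigma_0^2$. The linear part of this display is therefore a nonzero multiple of $\int\xi_l$. Thus $\mathsf W_l[1]\in\mathfrak g$, and then $\mathsf B_l[1]\in\mathfrak g$. For $l=1$ we already have $\mathsf B_1[1]=V_1$.

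Repeated application of $\mathsf B_l[1]$ gives $\int\sigma^{(k)}(z_l(x))\in\mathcal P$ for all $k$. For each $m$, the series $\sigma^{(k)}$ span all power series modulo $z^{m+1}$. Otherwise a nonzero functional $\psi\mapsto\sum_{j\le m}c_j\psi^{(j)}(0)$ would annihilate them, giving $\sum_jc_j\sigma^{(j)}=0$, against Assumption 1. Since $z_l$ vanishes at $\theta=0$, this proves $\int\psi(z_l(x))\in\mathcal P$ degree by degree.

For $l\ge2$, the identity $\mathsf W_l[1]\int z_l(x)=G_{l-1}(x)$ continues the induction. For $l=1$, we have $\mathsf W_1[1]=\nabla\int(z_1(\mathbf 1)-z_1(0))$. This proves (A.2).

**Step 2: isolating the biases.** We claim that $\int b_l^k\in\mathcal P$. For $l=1$ this is (A.2) at $x=0$. For $l\ge2$, the part of degree $k$ of $\mathsf B_{l-1}[1]^r\int z_l(0)^k$ is

$$
\textstyle\partial_t^r\big|_{t=0}\int(b_l+\sigma(t)\xi_l)^k .
$$

The series $1,\sigma,\dots,\sigma^k$ are linearly independent, so a finite combination over $r$ isolates $\int b_l^k$. Hence

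$$
\textstyle\int b_l\in\mathcal O,\qquad \mathsf B_l[b_l^k]\in\mathfrak g\quad(k\ge0).
$$

**Step 3: elementary fields.** The bracket with $\mathsf B_l[b_l]$ is diagonalizable on polynomial fields. On a homogeneous term, its eigenvalue is the degree in $b_l$, minus one if the term moves $b_l$. Call this the *$l$-weight*. The eigenprojections are polynomials in the bracket, so $\mathfrak g$ contains the weight components of each of its elements. Up to nonzero constants, we obtain:

| Element of $\mathcal P$ | Component of its gradient | Field |
|---|---|---|
| $\langle a,y_L\rangle$, from $f_0^{[2]}$ | $L$-weight $-1$ | $\mathsf B_L[a]$ |
| $\int(b_1+A_1x)^2$ | $1$-weight $-1$ | $\mathsf B_1[A_1x]$ |
| quadratic part of $\int z_l(\mathbf 1)^2$ | $l$-weight $+1$ | $\mathsf W_l[b_l]$ |
| $\langle y_l,A_ly_{l-1}\rangle$, from the cubic part of $\int z_l(0)^2$, $l\geq 2$ | $l$-weight $-1$, $(l-1)$-weight $+1$ | $\mathsf B_l[A_lb_{l-1}]$ |
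| the same | $l$-weight $+1$, $(l-1)$-weight $-1$ | $\mathsf B_{l-1}[A_l^*b_l]$ |

A bracket with $\mathsf W_l[1]$ replaces $A_l$ by $P_l$ in these fields. Therefore $\mathfrak g$ contains $\mathsf B_l[u]$ for every attribute $u$ on layer $l$. It also contains $\mathsf B_l[Kb_{l'}]$ for every link $K$ from layer $l'$ to layer $l$.

**Step 4: composing messages.** If $u$ and $v$ do not involve $b_l$, then

$$
\big[\mathsf B_{l'}[u],\mathsf B_l[Kb_{l'}]\big]=\mathsf B_l[Ku],\qquad
\big[\mathsf B_l[u],\mathsf B_l[vb_l^{k+1}]\big]=(k+1)\mathsf B_l[uvb_l^k].\tag{A.3}
$$

A monomial on layer $l$ has the form $u=b_l^ku_1\cdots u_r$. Each $u_i$ is an attribute other than a bias, or a link applied to a smaller monomial. If $u$ is bias-free or forward, no $u_i$ involves $b_l$.

By induction and the first identity, $\mathsf B_l[u_i]\in\mathfrak g$. Starting from $\mathsf B_l[b_l^{k+r}]$ and using the second identity $r$ times gives $\mathsf B_l[u]\in\mathfrak g$. Thus $\int u=\mathsf B_l[u]\int b_l\in\mathcal O$.

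For the size bound, generate the powers beyond the third using $[\mathsf B_l[b_l^2],\mathsf B_l[b_l^k]]=(k-2)\mathsf B_l[b_l^{k+1}]$. A monomial with $k$ symbols then needs $O(k)$ brackets of fields from a fixed finite list, and divisions by positive integers. Expanding the brackets proves the bound.

Finally, $\mathsf W_l[\psi(b_l)]=[\mathsf B_l[\psi(b_l)],\mathsf W_l[b_l]]\in\mathfrak g$. Its exponential is the substitution in part 2, and is a finite sum on each polynomial. ∎

### A.3 Proof of (a)$\Rightarrow$(b)

With zero biases, Lemmas 1 and 2 give (b) directly. In regime (I) we encode the biases in the weights.

Let $\mathcal N^\psi$ have weights $W_l^\psi(j,i)=W_l(j,i)+\psi(b_l(j))$. For polynomial $\psi$, the two lemmas show that the bias-free tree densities of $\mathcal N_n^\psi$ and $\mathcal N_n^{s,\psi}$ agree asymptotically. By uniform approximation this extends to continuous $\psi$. It also extends to messages that contain continuous functions of the row sums $\xi_l^\psi=\xi_l+\psi(b_l)$.

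It suffices to prove (b) along subsequences on which all $2L$ bias distributions converge weakly. Fix $\tau\in(0,1)$. Choose finitely many open intervals $J_k$ meeting $[-B,B]$, of length at most $\tau$ and with disjoint closures, whose union has mass above $1-\tau$ under each limit. Choose continuous functions as follows:

- $\psi$ equals $3Bk$ on $J_k$.
- $\chi_1$ equals $3Bk$ on $[3Bk-B,3Bk+B]$, and $|\chi_1(t)-t|\le B$ everywhere.
- $\chi_2$ equals a point of $J_k$ on that interval, and $|\chi_2|\le B$ everywhere.

Define a decoded network with weights $W_l^\psi(j,i)-\chi_1(\xi_l^\psi(j))$ and biases $\chi_2(\xi_l^\psi)$. Its messages are bias-free messages of $\mathcal N^\psi$ of the extended kind. Hence all tree densities of the two decoded networks agree asymptotically.

Since $|\xi_l|\le B$, the decoded networks are $3B$-bounded. Whenever $b_l(j)$ lies in some $J_k$, decoding recovers row $j$ exactly and its bias within $\tau$. For large $n$, each decoded network is therefore within $O(\sqrt\tau)$ of its original in parameter norm. Each tree density is Lipschitz in that norm on $3B$-bounded networks, by induction on the message. Let $\tau\to0$. ∎

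### A.4 Proof of (b)$\Rightarrow$(c)

It suffices to show that every subsequence has a further subsequence along which $\alpha\to0$.

**A common limit.** Enumerate the monomials on layer $l$. Their values assign to each neuron a point of $\mathbb R^{\mathbb N}$. By tameness, we may pass to a subsequence along which the laws of these points converge weakly, with all moments, to $\nu_l$ and $\nu_l^s$. By (b), the two limits have the same moments.

By (L), every message is $\nu_l$-almost surely a polynomial in messages with exponential tails. Both the polynomial identity and the tail bound are statements about moments, so they hold under $\nu_l^s$ too. A finite-dimensional law with exponential tails is determined by its moments, and polynomials are dense in its $L^2$ space. Thus $\nu_l=\nu_l^s$, and the messages are dense in $L^2(\nu_l)$.

Write $\bar u$ for a message viewed in $\mathcal H=\bigoplus_lL^2(\nu_l)$. The links have bounded norms, so $\bar K\bar u=\overline{Ku}$ defines bounded operators on $\mathcal H$. This definition respects adjoints.

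**Almost commuting averages.** Choose finite partitions of each $\mathbb R^{\mathbb N}$ whose cells have positive mass and null boundary, and whose conditional expectations $E_m$ converge strongly to the identity on $\mathcal H$. Refining coordinate grids that avoid atoms will do, after null cells are merged into other cells.

The commutators $E_m\bar K-\bar KE_m$ are compact, uniformly bounded, and tend strongly to zero. They therefore tend weakly to zero in the Banach space of compact operators, whose dual is the trace class. Fix $\tau>0$. Mazur's lemma, applied to a late tail and to all links together, gives a finite convex combination $E$ of the $E_m$ with

$$
\|E\bar K-\bar KE\|_{\rm op}<\tau,\qquad \langle\bar u,(I-E)\bar u\rangle<\tau
$$

for all links $K$ and attributes $u$.

**Returning to the networks.** For a cell $Z$, let $1_Z$ and $1_Z^s$ indicate the neurons assigned to it. Inner products among the vectors $1_Z$, $K1_Z$ and the messages converge to their counterparts in $\mathcal H$, and likewise in $\mathcal N^s_n$. To see this, approximate the indicator of $Z$ by a message in $L^2(\nu_l)$. The approximation error at finite $n$ converges to the limiting error, by the null boundary and uniform integrability. Then use the bound on $\|K\|_{\rm op}$.

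For one partition, couple corresponding cells by the product of their conditional measures, with the smaller of their two masses. Couple the leftover measures by their normalized product. The leftover densities $r,r^s$ tend uniformly to zero, and their contribution to $Q$ has norm at most $(\|r\|_\infty\|r^s\|_\infty)^{1/2}$. So, in operator norm,

$$
Q=\sum_Z\nu_l(Z)^{-1}\,1_Z^s\,\langle1_Z,\cdot\rangle+o(1).
$$

Now average these couplings with the coefficients of $E$. Up to $o(1)$, the operator $QK-K^sQ$ is a fixed finite sum of rank-one operators built from the vectors above. The norm of such a sum is a continuous function of the Gram matrices of its left and right factors. Hence

$$
\|QK-K^sQ\|_{\rm op}\to\|E\bar K-\bar KE\|_{\rm op}<\tau .
$$

Also $\rho(u,u^s)^2=\|u\|^2+\|u^s\|^2-2\langle Qu,u^s\rangle\to2\langle\bar u,(I-E)\bar u\rangle<2\tau$. Therefore $\limsup\alpha\le C\tau$, and $\tau$ was arbitrary. ∎

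### A.5 Proof of (c)$\Rightarrow$(d)

Use couplings attaining (3).

**Lemma 3.** *If $K$ is a link and $\|K\|_{\rm op},\|K^s\|_{\rm op}\le M$, then*

$$
\rho(Ku,K^su^s)\le M\rho(u,u^s)+(M+1)\sqrt\alpha\,(\|u\|+\|u^s\|).
$$

*Proof.* Put $U=(u,u^s)$, $\mathbf K=K\oplus K^s$ and, on each layer,

$$
\Lambda=\begin{pmatrix}I&-Q^*\\-Q&I\end{pmatrix}\succeq0 .
$$

Then $\rho(u,u^s)^2=\langle U,\Lambda U\rangle$. Since (3) contains both $K$ and $K^*$, we have $\|\Lambda\mathbf K-\mathbf K\Lambda\|_{\rm op}\le\alpha$.

Take $\alpha'>\alpha$, and set $S=(\Lambda+\alpha')^{1/2}$ and $Y=S\mathbf K-\mathbf KS$. Then $SY+YS=\Lambda\mathbf K-\mathbf K\Lambda$, so

$$
Y=\int_0^\infty e^{-tS}(\Lambda\mathbf K-\mathbf K\Lambda)e^{-tS}\,dt,\qquad \|Y\|_{\rm op}\le\sqrt{\alpha'}/2 .
$$

Thus $\rho(Ku,K^su^s)\le\|S\mathbf KU\|\le M\|SU\|+\|Y\|_{\rm op}\|U\|$. Use $\|SU\|\le\rho(u,u^s)+\sqrt{\alpha'}\|U\|$ and let $\alpha'\downarrow\alpha$. ∎

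We claim that $\rho(u,u^s)\to0$ for every program, uniformly on bounded sets of parameters. This holds for attributes by (3). It is preserved by links by Lemma 3, and by each $\sigma^{(k)}$ because these maps are Lipschitz. For products, use Hölder's inequality in $L^4(\gamma_l)$. Differences that vanish in $L^2$ also vanish in $L^4$, since tameness bounds them in $L^6$. This proves the claim.

As $|\int u-\int u^s|\le\rho(u,u^s)$, the claim gives (d) when both networks use the same bounded coefficients in place of $\eta_t\ell'$. In a common run, induction on $t$ shows that the actual coefficients are bounded and differ by $o(1)$. Programs are uniformly Lipschitz in their parameters on bounded sets, so (d) follows. ∎

## B Proofs of the Error Bounds

### B.1 Proof of Theorem 2

We may assume $\alpha,\kappa\le1$. Both runs have preactivations in a fixed interval. Modify $\sigma$ outside that interval so that $\sigma,\sigma',\sigma''$ are bounded.

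Let $\hat\theta_t$ be the first network driven by the adversarial examples *and loss derivatives* of the sparse run. Its parameters stay bounded in supremum norm. Indeed, (1) first bounds $\hat a$, then $\hat W_L$ and $\hat b_L$, and so on down the layers.

**Comparing $\hat\theta$ with $\theta^s$.** Put

$$
e_t=\rho(\hat a_t,a^s_t)+\sup_{x\in[-R,R]^d}\sum_l\big(\rho(\hat z_{l,t},z^s_{l,t})+\rho(\hat q_{l,t},q^s_{l,t})\big).
$$

At time $t$, the operator $A_l$ is a multiple in $[0,1]$ of its initial value, plus a combination of operators $u\mapsto q_{l,r}P_l(h_{l-1,r}u)$ with $r<t$. The coefficients agree in the two networks, and those from step $r$ have absolute sum at most $C\eta_r$. For bounded $u,u^s$ and $l\geq 2$, Lemma 3 gives

$$
\rho(\hat A_{l,t}u,A^s_{l,t}u^s)\le C\Big(\rho(u,u^s)+\sqrt\alpha+\sum_{r<t}\eta_re_r\Big).
$$

The same holds for the adjoints. The biases, output weights and first layer are handled in the same way, using the attribute terms of (3). A forward and a backward pass now give $e_t\le C(\sqrt\alpha+\sum_{r<t}\eta_re_r)$. By Grönwall's inequality, $e_t\le C\sqrt\alpha$.

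For a common run, this argument applies directly to $\theta$ and $\theta^s$, since their coefficients from step $r$ differ by at most $C\eta_re_r$ in total. This proves the bound $C\alpha$.

**Comparing $\theta$ with $\hat\theta$.** We use the standard weak convexity of a maximum of smooth functions. On a set bounded in supremum norm, $f$, $h_l$ and $\nabla f$ are bounded and Lipschitz in the parameter norm, by (1). Put $\phi(\theta,\tilde x)=\ell(f_\theta(\tilde x),y)$ and $\Phi(\theta)=\max_{\tilde x\in S_\varepsilon(x)}\phi(\theta,\tilde x)$. If $\tilde x$ is within $\kappa'$ of optimal at $\theta$, then

$$
\Phi(\theta')\ge\Phi(\theta)-\kappa'+\langle\nabla\phi(\theta,\tilde x),\theta'-\theta\rangle-C\|\theta'-\theta\|^2 .
$$

By the first comparison, the adversarial example of the sparse run is within $\kappa+C\sqrt\alpha$ of optimal at $\hat\theta_t$. Its loss derivative is within $C\sqrt\alpha$ of the one at $\hat\theta_t$.

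Apply the inequality in both directions between $\theta_t$ and $\hat\theta_t$, add, and average over the batch. The gradient terms $g_t,\hat g_t$ of the two updates satisfy

$$
\langle g_t-\hat g_t,\theta_t-\hat\theta_t\rangle\ge-C\big(\|\theta_t-\hat\theta_t\|^2+\kappa+\sqrt\alpha\big).
$$

Consequently,

$$
\|\theta_{t+1}-\hat\theta_{t+1}\|^2\le(1+C\eta_t)\|\theta_t-\hat\theta_t\|^2+C\eta_t(\kappa+\sqrt\alpha+\eta_t).
$$

Grönwall's inequality and the triangle inequality finish the proof. ∎

### B.2 Proof of Theorem 3

Let $\varphi(\zeta)$ be the difference of the two feature kernels at parameters $\zeta\theta$ and $\zeta\theta^s$. By Assumption 1 and supremum norm estimates, $\varphi$ is holomorphic and bounded by $C$ on a fixed complex neighborhood of $[0,1]$. Also $\varphi(0)=0$.

The $k$th Taylor coefficient of either kernel is a combination of means of forward monomials with $O(k)$ symbols. The absolute coefficients sum to at most $C^k$. For this bound, replace the Taylor coefficients of $\sigma$ and the inputs by their absolute values, and all attributes and links by $1$. The resulting scalar series has a fixed positive radius of convergence.

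Lemmas 1 and 2 thus bound the $k$th coefficient of $\varphi$ by $(2k)^{Ck}\sqrt\delta\le\delta^{1/4}$ for

$$
1\le k\le m:=\big\lfloor c\log(1/\delta)/\log\log(1/\delta)\big\rfloor ,
$$

if $c$ is small enough. Cauchy's estimate handles the later coefficients. Hence $|\varphi|\le C(\delta^{1/4}+2^{-m})$ on a fixed disc around $0$. A fixed number of applications of Hadamard's three-circle theorem along $[0,1]$ gives $|\varphi(1)|\le C2^{-c'm}$. ∎

## C Gaussian Networks

**Lemma 4.** *Almost surely, the dense networks of regime (II) are tame and satisfy (L), and their tree densities converge to deterministic limits.*

*Proof.* For $l\geq 2$, the matrix $A_l$ has independent $N(0,1/n)$ entries, so its operator norm is almost surely bounded. Also $P_lu=P_l^*u=(\int u)1$.

**Moments.** We follow the induction of Golikov and Yang (2022). The claim is that each coordinate of a program, and each of its mixed derivatives of fixed order in the entries of these matrices, has all moments bounded. The bounds are uniform in $n$, in the indices, and on bounded sets of parameters.

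This is clear for attributes. It passes through products and $\sigma^{(k)}$ by Hölder's inequality, and through $P_l$ by Jensen's inequality. A derivative of $(Au)(j)$ is $\sum_iA_{ji}v_i$, with $v_i$ a derivative of $u(i)$, plus boundedly many derivatives of coordinates of $u$.

Expand an even moment of this sum and integrate by parts. Each factor $A_{ji}$ either pairs with another, identifying their indices, or differentiates the product of the $v_i$. Either operation contributes $1/n$. Every remaining summation index thus carries a factor $1/n$, and the induction hypothesis bounds the summands. The same argument applies to $A^*$.

**Tameness.** Let $F$ be the mean of a program. By the chain rule, its differential is a finite sum of terms $\langle u,dA\,v\rangle$ and $\langle u,dw\rangle$, where $u,v$ are programs and $w$ is an attribute. Its gradient in the underlying standard Gaussian variables therefore has norm at most $n^{-1/2}$ times a sum of products of program norms.

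The Gaussian Poincaré inequality in $L^4$ gives $\mathbb E|F-\mathbb EF|^4=O(n^{-2})$. This also holds for the parameter derivatives of $F$, so Sobolev embedding gives the same bound for the supremum over a box of parameters. Apply the Borel–Cantelli lemma to the squares of programs. There are countably many programs once numerical constants are treated as parameters. This proves tameness.

**Tails and limits.** We use the following case of the Netsor$\top$ Master Theorem (Yang, 2020). Generate finitely many vectors from independent vectors with i.i.d. Gaussian entries, using coordinatewise polynomials and multiplication by independent $N(0,1/n)$ matrices or their transposes. Almost surely, their joint empirical moments converge to those of random variables $Z^u$ with a deterministic law. These variables respect the coordinatewise operations. Moreover, $Z^{Au}$ is a Gaussian variable plus a deterministic linear combination of the $Z^v$ for which $A^*v$ occurred earlier. The same holds with $A$ and $A^*$ exchanged.

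Subtracting that combination from $Au$ gives a message with Gaussian limiting moments. By induction, every message without the links $P_l,P_l^*$ is a polynomial in messages with Gaussian limiting moments. In a general message, replace each mean produced by those links with its deterministic limit. This changes the message by $o(1)$ in norm, which proves (L) and the convergence of tree densities. ∎
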